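# Outlier Robust Seeding for $k$-means, for Every $k$ at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means++ seeding outputs centers one at a time, never revokes one, and does not need to know $k$. We ask how much of this can be kept when the data contains $z$ outliers.

We give a sampling algorithm that needs neither $k$ nor a guess of the optimal cost, and spends $\tilde O(n/\epsilon)$ time per center. With high probability, for all $k$ simultaneously, its first $k$ centers are an $O(1/\epsilon)$-approximation for $k$-means with $z$ outliers when $(2+\epsilon)z$ points are discarded. To our knowledge, even the existence of such a sequence with $O(z)$ discarded points was open. The constant $2$ cannot be lowered below $3/2$.

When exactly $z$ points are discarded, we determine the price of not knowing $k$. One sequence, computable in expected polynomial time, gives a constant-factor approximation for every $k$ within its first $(e+\epsilon)k+O_\epsilon(1)$ centers. With any constant smaller than $e$, no bounded approximation is possible, even on the real line.

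## 1 Introduction

Let $X$ be a multiset of $n$ points in a metric space $(\mathcal M,d)$, for example a Euclidean space. The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from the points to their nearest centers. A few distant points can dominate this sum, so the robust version allows $z$ points to be ignored [CKMN01]. We write

$$
\rho_z(C)=\min_{\substack{Y\subseteq X\\ |Y|\ge n-z}}\ \sum_{x\in Y}d(x,C)^2,
\qquad
\mathrm{OPT}(k,z)=\inf_{\substack{C\subseteq\mathcal M\\ |C|\le k}}\rho_z(C).
$$

A *seeding* is a sequence of centers $c_1,c_2,\dots$, and $S_t=\{c_1,\dots,c_t\}$ is its prefix of length $t$. If the sequence has fewer than $t$ terms, $S_t$ consists of all of them.

***Problem statement:*** *Given $X$ and $z$, quickly compute one seeding whose prefixes compete with $\mathrm{OPT}(k,z)$ for every $k$, with as few extra centers and extra discarded points as possible.*

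**Thresholded $D^2$-sampling.** The $k$-means++ algorithm [AV07] picks $c_t=x$ with probability proportional to $d(x,S_{t-1})^2$. For $z=0$, each prefix $S_k$ is an $O(\log k)$-approximation in expectation. Bhaskara, Vadgama and Xu [BVX19] cap the sampling weights, and obtain an $O(\log k)$-approximation that discards $O(z\log k)$ points. Their cap depends on $\mathrm{OPT}(k,z)$, so each run is tuned to one $k$.

Deshpande and Pratap [DP23] proposed computing the cap from the current centers. Their algorithm uses $k$ only to decide when to stop. Their Theorem 1 states that, with exactly $z$ points discarded, $S_k$ is an $O(\log k)$-approximation and $S_{(1+c)k}$ is an $O(1)$-approximation. This would be a very strong answer to the problem above. We show that no seeding has these guarantees, and we establish what can be achieved instead.

## 2 Our results

We assume that the nonzero distances in $X$ lie in a known range $[1,\Delta]$, with $\Delta\ge2$. A distance evaluation counts as one step, and $\tilde O$ hides powers of $\log(n\Delta)$.

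**Exactly $k$ centers (Theorem 1).** Algorithm 1 takes $\tilde O(n/\epsilon)$ time per center. With high probability,

$$
\rho_{\lfloor(2+\epsilon)z\rfloor}(S_k)\le O(1/\epsilon)\cdot \mathrm{OPT}(k,z)\qquad\text{for all }k.
$$

More generally, with $(1+c)k$ centers it suffices to discard $(1+\frac1{1+c}+\epsilon)z$ points. In general metrics the time is optimal up to logarithmic factors, since $\Omega(nk)$ is necessary even for known $k$ and $z=0$ [MP04].

**Exactly $z$ outliers (Theorem 5).** In expected polynomial time we compute a seeding whose first $(e+\epsilon)k+O_\epsilon(1)$ centers are an $O(\epsilon^{-4})$-approximation for every $k$. No extra point is discarded.

**Lower bounds (Theorem 7 and Proposition 8).** Whatever approximation factor is allowed, the constant $e$ cannot be reduced, and exactly $k$ centers require at least $3z/2-1$ discarded points. Moreover, an algorithm that looks only at distances to the centers already chosen must discard $\Omega(z\log k)$ points when it uses $k$ centers. So no choice of cap in $D^2$-sampling can give Theorem 1.

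The optimal outlier constant for exactly $k$ centers therefore lies in $[3/2,2]$. We do not determine it.

## 3 Related work

### 3.1 Polynomial-time algorithms with exact budgets

Charikar et al. [CKMN01] introduced clustering with outliers and its relaxation by penalties, which we use in our analysis. For known $k$, Chen [Che08] gave a constant-factor approximation for $k$-median with exactly $k$ centers and $z$ outliers. For $k$-means, Krishnaswamy, Li and Sandeep [KLS18] obtained the factor $53.002+\epsilon$, and Jiang [Jia26] recently gave a deterministic $(9+\epsilon)$-approximation. Solutions for different values of $k$ need not be nested.

### 3.2 Fast algorithms with theoretical guarantee

With $(1+c)k$ centers, the algorithm of [BVX19] discards about $(1+1/c)z$ points, which is unbounded as $c\to0$. Grunau and Rozhoň [GR22] obtain an $O(1/\epsilon)$-approximation with $k$ centers and only $(1+\epsilon)z$ outliers. Their algorithm needs $k$ and repeatedly swaps centers. They also observe that discarding exactly $z$ points can require $\Omega(z^2)$ distance queries, which is already an obstacle to the running time stated in [DP23]. Our Theorem 7 applies regardless of running time.

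| Result | Approximation | Centers | Discarded | One run for all $k$ | Time |
|---|---|---|---|---|---|
| Theorem 1 | $O(1/\epsilon)$ | $k$ | $(2+\epsilon)z$ | yes | $\tilde O(nk/\epsilon)$ |
| Theorem 5 | $O(\epsilon^{-4})$ | $(e+\epsilon)k+O_\epsilon(1)$ | $z$ | yes | polynomial |
| [BVX19] | $O(\log k)$ | $k$ | $O(z\log k)$ | no | $\tilde O(nk)$ |
| [GR22] | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | no | $\tilde O(nk/\epsilon)$ |
| [KLS18], [Jia26] | $O(1)$ | $k$ | $z$ | no | polynomial |
| [AV07] | $O(\log k)$ | $k$ | only $z=0$ | yes | $O(nk)$ |
| [MP03] | $O(1)$ | $k$ | only $z=0$ | yes | $\tilde O(n^2)$ |

*Table 1: Comparison with earlier work.*

### 3.3 Algorithms that do not know $k$

For $z=0$, our question is the online median problem of Mettu and Plaxton [MP03]. They select a ball of largest value and descend through smaller dense balls to a center. We borrow both the value of a ball and the descent. What we add is a sampling rule that replaces their exhaustive maximizations, and an analysis that accounts for outliers.

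Chrobak, Kenyon, Noga and Young [CKNY08] and Lin et al. [LNRW10] build nested solutions by projecting each solution onto a larger one. With outliers, each projection can lose up to $z$ more points, so that argument does not give $O(z)$ outliers.

Chrobak et al. also relate the number of extra centers to *online bidding*. Without outliers, and when the optimal cost must be matched exactly, they show that the best blow-up is $4$ deterministically and $e$ in expectation. We use their exponential bids in Section 5, and the harmonic weights of their lower bound in Section 6. In our setting the factor $e$ is necessary for any bounded approximation, and it is approached by a single sequence rather than in expectation.

## 4 Seeding algorithm for $k$-means with outliers and its analysis

Let $m<n$ be the number of points we are willing to discard, and let $0<\epsilon\le1$. Set

$$
\eta=\epsilon/10,\qquad J=\lfloor\log_{16}\Delta\rfloor+1,\qquad L=\ln(3n^3\Delta),\qquad \ell=\lceil 8JL^2/\eta\rceil .
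$$

For $o\in\mathcal M$, let $B(o,\tau)=\{x\in X:d(o,x)\le\tau\}$. The *scales* are $1,16,\dots,16^{J-1}$. The *value* of a point $x$ at scale $r$ is

$$
v(x,r)=r^2\,|B(x,r/128)|.
$$

Let $U_t(r)=\{x\in X:d(x,S_{t-1})\ge r\}$, where $d(x,\emptyset)=\infty$. A scale $r$ is *active* in round $t$ if $|U_t(r)|>m$. Let $R_t$ be the largest active scale. All smaller scales are active too, and $R_t$ is nonincreasing in $t$. It plays the role of the cap and, following the idea of [DP23], it is computed from the current centers.

> **Algorithm 1: Seeding for every $k$**
>
> **Input:** $X$, $m$, $\epsilon$. Initialize $S_0=\emptyset$ and the *price* $\lambda_0=\infty$.
>
> For $t=1,2,\dots$, as long as some scale is active:
>
> 1. **Sample.** Go through the active scales in uniformly random order. For each scale $r$, draw $\ell$ independent uniform points $x$ from $U_t(r/2)$ and append the pairs $(x,r)$ to this round's list.
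> 2. **Accept.** If some listed pair has value greater than $\lambda_{t-1}$, let $(x_t,r_t)$ be the first such pair, and set $\lambda_t=\lambda_{t-1}$. Otherwise let $(x_t,r_t)$ be a listed pair of largest value, set $\lambda_t=v(x_t,r_t)$, and call the round a *reset*.
> 3. **Descend.** Put $p_0=x_t$ and $\tau_j=2^{-j}r_t/128$. For $j=0,1,\dots$, while $\tau_j\ge1$, draw $\ell$ independent uniform points from $B(p_j,\tau_j)$, and let $p_{j+1}$ be a drawn point maximizing $|B(\cdot,\tau_{j+1})|$.
> 4. **Output** the last point $p_j$ as $c_t$.

The price is positive and nonincreasing, and $v(x_t,r_t)\ge\lambda_t$ in every round. For the analysis we extend each descent forever by setting all later $p_j$ equal to $c_t$. Since $d(p_j,p_{j+1})\le\tau_j$,

$$
d(p_j,c_t)\le2\tau_j,\qquad d(p_0,p_j)\le 2\tau_0-2\tau_j. \tag{1}
$$

In particular $d(c_t,S_{t-1})\ge r_t/2-r_t/64>0$, so there are at most $n$ rounds. Each round counts the points in $O(\ell\log\Delta)$ balls, and takes $O(\epsilon^{-1}n\log^4(n\Delta))$ time.

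**Overview of the analysis.** We first show that, at every active scale, there are many points that are far from our centers and have sparse neighborhoods (Lemma 3). One optimal center can serve only a few of them. We then show that each of our centers either ties up an optimal center or sits in a region where the optimum pays (Lemma 4). In this argument each true outlier is counted at most twice: once as an unserved point, and once for having attracted one of our centers. This is the source of the constant $2$. We apply Lemma 4 twice, first to bound the cap and then to bound the cost.

**Theorem 1.** *With probability at least $1-1/n$, Algorithm 1 satisfies*

$$
\rho_m(S_t)\le O(1/\epsilon)\cdot\mathrm{OPT}(k,z)
$$

*simultaneously for all integers $t\ge k\ge1$ and $z\ge0$ with $(1+k/t+\epsilon)z\le m+1$. The hidden constant is absolute.*

We begin with the descent. For a fixed round, write

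$$
B_j=B(p_j,\tau_j),\qquad T_j=\{y\in B_j:\ |B(y,\tau_{j+1})|\le|B_{j+1}|\}.
$$

**Lemma 2.** *With probability at least $1-\frac1{3n}$, we have $|T_j|\ge(1-\eta)|B_j|$ for every round and every $j$.*

*Proof.* If $\tau_j<1$, then $B_j$ consists of the copies of $p_j$, and $T_j=B_j$. Otherwise, the claim holds if some sample is among the $\lceil\eta|B_j|\rceil$ points of $B_j$ with the largest $|B(\cdot,\tau_{j+1})|$. This fails with probability at most $e^{-\eta\ell}\le e^{-L}$. There are at most $n\Delta$ sampling steps in all the descents. ∎

Say that $y\in X$ is *certified at scale $r$ in round $t$* if

$$
d(y,S_{t-1})\ge r/256\qquad\text{and}\qquad r^2|B(y,r/256)|\le\lambda_t .
$$

A reset shows that most points being sampled have low value. Later centers may come close to these points. The next lemma shows that, before this happens to many of them, every dense group at that scale has received a center. This is why Step 2 takes the *first* pair above the price.

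**Lemma 3.** *With probability at least $1-\frac2{3n}$, for every round $t$ and every scale $r$ active in that round, at least $(1-\eta)|U_t(r)|$ points are certified at scale $r$ in round $t$.*

*Proof.* Fix a round $s$ and a scale $r$ active in it, and let $N=|U_s(r/2)|$. Except with probability $e^{-L}$, some sample at this scale is among the $\lceil LN/\ell\rceil$ points of $U_s(r/2)$ with the largest value. If this happens and $s$ is a reset, then

$$
H=\{x\in U_s(r/2):v(x,r)>\lambda_s\}\quad\text{satisfies}\quad |H|<LN/\ell\le\eta N/2. \tag{2}
$$

Condition on a history through round $s$ in which $s$ is a reset and (2) holds. Put $\omega=\lambda_s/r^2$ and $Q=\eta N/(2\omega)$. Consider the rounds $t\ge s$ whose most recent reset is $s$ and in which $r$ is still active. In these rounds $\lambda_t=\lambda_s$.

*Rounds with $t-s\le Q$.* Every $y\in U_s(r/2)\setminus H$ has $|B(y,r/128)|\le\omega$. So each of $c_s,\dots,c_{t-1}$ is within distance $r/256$ of at most $\omega$ such points. The remaining ones are certified. Their number is at least

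$$
N-|H|-Q\omega\ge(1-\eta)N\ge(1-\eta)|U_t(r)|.
$$

*Rounds with $t-s>Q$.* We show that, except with probability $ne^{-L}$, all of $U_t(r)$ is certified in every such round. Fix $y\in U_s(r)$ such that $K=B(y,r/256)$ has more than $\omega$ points. Each $x\in K$ lies in $U_s(r/2)$ and has $B(x,r/128)\supseteq K$. Hence $K\subseteq H$. By (2), $\omega<LN/\ell$, and so $Q>2$.

Call a round $u>s$ *open* if no reset occurred strictly between $s$ and $u$, the scale $r$ is active in round $u$, and $y\in U_u(r)$. The open rounds, if any, form an interval starting at $s+1$.

In an open round $u$, the acceptable points at scale $r$ form the set $H'=H\cap U_u(r/2)$, which contains $K$. The scale $r$ comes first with probability at least $1/J$. Given this, the probability that a point of $K$ is accepted at scale $r$ is

$$
\frac{|K|}{|H'|}\left(1-\Bigl(1-\frac{|H'|}{|U_u(r/2)|}\Bigr)^{\ell}\right)
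\ \ge\ \frac{|K|}{|H'|}\left(1-e^{-\ell|H'|/N}\right)
\ \ge\ \frac{\omega\ell}{2LN}.
$$

The last step uses (2) and the inequality $1-e^{-x}\ge x/(2L)$ for $0\le x\le L$. If such a point is accepted, (1) gives $d(y,c_u)\le r/256+r/64<r$, so round $u+1$ is not open.

An open round $t>s+Q$ is preceded by more than $Q-1\ge Q/2$ open rounds. It therefore exists with probability at most

$$
\exp\left(-\frac{\omega\ell}{2JLN}\cdot\frac Q2\right)=\exp\left(-\frac{\eta\ell}{8JL}\right)\le e^{-L}.
$$

A union bound over $y$ proves the claim.

Round $1$ is a reset, so every round has a most recent reset. Summing over $s$ and $r$, the total failure probability is at most $nJ(n+1)e^{-L}\le\frac2{3n}$. ∎

From now on, assume that the conclusions of Lemmas 2 and 3 hold. The rest of the argument is deterministic. Let $\beta=2^{15}$. In the next lemma the numbers $a(y)^2$ act as dual variables for facility location with opening cost $\lambda$ and penalty $R^2$.

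**Lemma 4.** *Let $\lambda,R>0$, let $I$ be any set of $t$ rounds, and let $a:X\to[0,R]$. Suppose that*

1. *$\min(r_i,R)^2\,|B(x_i,r_i/128)|\ge\lambda$ for all $i\in I$;*
2. *$d(y,c_i)\ge a(y)/512$ for all $y\in X$ and $i\in I$;*
3. *$a(y)^2\,|B(y,a(y)/512)|\le\lambda$ for all $y\in X$.*

*Then for every $O\subseteq\mathcal M$ with $|O|\le k\le t$,*

$$
\sum_{y\in X}a(y)^2\le\Bigl(1+\frac kt+2\eta\Bigr)\Psi,
\qquad\text{where}\quad
\Psi=\sum_{y\in X}\psi(y),\quad \psi(y)=\min\bigl(R,\beta\, d(y,O)\bigr)^2 .
$$

*Proof.* **Gains.** For $o\in O$, let $G_o=\{y\in X:\beta\, d(y,o)<a(y)\}$ and $g(o)=\sum_{y\in G_o}a(y)^2$. A point lying in no $G_o$ has $a(y)^2\le\psi(y)$. Therefore

$$
\sum_y a(y)^2\le\Psi+\Gamma,\qquad\text{where }\Gamma=\sum_{o\in O}g(o). \tag{3}
$$

If $G_o\ne\emptyset$, let $y_o$ maximize $a$ on $G_o$, and write $a_o=a(y_o)$. Then $G_o\subseteq B(o,a_o/\beta)\subseteq B(y_o,a_o/512)$. By hypothesis 3,

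$$
g(o)\le a_o^2\,|G_o|\le\lambda. \tag{4}
$$

**Disjoint regions.** Call a pair $(o,\tau)$, with $o\in\mathcal M$, *heavy* if $\min(128\tau,R)^2|B(o,\tau)|\ge\lambda$, and *light* otherwise. If $(o,\tau)$ is heavy and $\tau'\ge\tau+d(o,o')$, then $(o',\tau')$ is heavy.

Consider the descent of a round $i\in I$. The pair $(p_0,\tau_0)$ is heavy by hypothesis 1. Since $\tau_j\to0$, there is a last index $h$ for which $(p_h,\tau_h)$ is heavy. Define

$$
V_j=\{o\in\mathcal M:d(o,T_j)\le\tau_j/4\},\qquad \Omega_i=\bigcup_{j\ge h}V_j .
$$

Let $o\in V_j$ with $j\ge h$. Then $B(o,\tau_j/4)\subseteq B(y,\tau_{j+1})$ for some $y\in T_j$. Together with (1), this gives

$$
|B(o,\tau_j/4)|\le|B_{j+1}|,\qquad d(o,c_i)\le\tfrac{13}4\tau_j,\qquad d(o,x_i)\le2\tau_0. \tag{5}
$$

Since $(p_{j+1},\tau_{j+1})$ is light, so is $(o,\tau_j/4)$.

Suppose that $o$ also lies in $\Omega_{i'}$ for a later round $i'\in I$, and put $\tau'=r_{i'}/128$. By (5) applied to round $i'$, we have $d(o,x_{i'})\le2\tau'$, so $(o,3\tau')$ is heavy. Hence $\tau_j/4<3\tau'$, and

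$$
d(x_{i'},c_i)<2\tau'+39\tau'<r_{i'}/2.
$$

This contradicts $x_{i'}\in U_{i'}(r_{i'}/2)$. So the regions $\Omega_i$, $i\in I$, are pairwise disjoint.

**Charging.** Write $\psi(\Omega_i)$ for the sum of $\psi$ over the points of $X$ in $\Omega_i$. We claim that each $i\in I$ satisfies one of the following:

- (A) $\psi(\Omega_i)\ge(1-\eta)\lambda$;
- (B) $\psi(\Omega_i)\ge(1-\eta)g(o)$ for some $o\in O\cap\Omega_i$.

First suppose that $V_h$ misses $O$. Each $y\in T_h$ then has $d(y,O)>\tau_h/4$, so $\psi(y)\ge\min(R,128\tau_h)^2$. As $(p_h,\tau_h)$ is heavy, Lemma 2 gives (A).

Next suppose that every $V_j$ with $j\ge h$ meets $O$. Some $o\in O$ lies in infinitely many of them, so $d(o,c_i)=0$ by (5). Hypothesis 2 gives $G_o=\emptyset$, and (B) holds.

In the remaining case there are $j\ge h$ and $o\in O\cap V_j$ such that $V_{j+1}$ misses $O$. If $G_o=\emptyset$, then (B) holds. Otherwise, hypothesis 2 and (5) give

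$$
a_o/512\le d(y_o,c_i)\le a_o/\beta+\tfrac{13}4\tau_j,
$$

so $a_o\le3328\,\tau_j\le\beta\tau_j/8$. Thus $G_o\subseteq B(o,\tau_j/4)$, and $|G_o|\le|B_{j+1}|$ by (5). Each $y\in T_{j+1}$ has $d(y,O)>\tau_j/8$, and hence $\psi(y)\ge a_o^2$. By Lemma 2 and (4),

$$
\psi(\Omega_i)\ge(1-\eta)|B_{j+1}|\,a_o^2\ge(1-\eta)g(o),
$$

which is (B). This proves the claim.

Let $f\le k$ be the number of rounds satisfying (B). Their centers $o$ are distinct, because the regions are disjoint. At most $k-f$ centers of $O$ remain, and each has gain at most $\lambda$. Therefore

$$
\frac{\Psi}{1-\eta}\ \ge\ \Gamma-(k-f)\lambda+(t-f)\lambda\ =\ \Gamma+(t-k)\lambda\ \ge\ \frac tk\,\Gamma,
$$

where the last step uses $\Gamma\le k\lambda$. Substituting in (3) and using $1/(1-\eta)\le1+2\eta$ completes the proof. ∎

*Proof of Theorem 1.* Fix $t,k,z$ as in the theorem, and any $O\subseteq\mathcal M$ with $|O|\le k$. If round $t+1$ is not executed, then scale $1$ is inactive and $\rho_m(S_t)=0$. Otherwise, define

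$$
\lambda=\lambda_{t+1},\qquad w=\min_{i\le t+1}\frac{\lambda_i}{R_i^2},\qquad R=\sqrt{\lambda/w}.
$$

Let $s$ be the *last* round attaining the minimum. From $w\le\lambda/R_{t+1}^2$ and $\lambda\le\lambda_s=wR_s^2$ we get

$$
R_{t+1}\le R\le R_s .
$$

For $i\le t+1$, put $\mu_i=|B(x_i,r_i/128)|$. Then $r_i^2\mu_i\ge\lambda_i\ge\lambda$. Also $\mu_i\ge\lambda_i/R_i^2\ge w$, so $R^2\mu_i\ge\lambda$. Thus all these rounds satisfy hypothesis 1 of Lemma 4. The quantity $\Psi$ of that lemma satisfies

$$
\Psi\le\beta^2\rho_z(O)+zR^2. \tag{6}
$$

**Bounding the cap.** Let $F$ be the set of points certified at scale $R_s$ in round $s$. By Lemma 3, $|F|\ge(1-\eta)(m+1)$. Each $y\in F$ has $|B(y,R_s/256)|\le w$. Take $a=R$ on $F$ and $a=0$ elsewhere, and take $I=\{1,\dots,t+1\}\setminus\{s\}$. Hypothesis 3 holds because $R\le R_s$ and $R^2w=\lambda$. Hypothesis 2 holds for $i<s$ by certification.

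For $i>s$, we have $\lambda_i\le\lambda_s$ and $\lambda_i/R_i^2>w$. Hence $\mu_i>w$ and $R_i<R_s$, so $r_i\le R_s/16$. Suppose some $y\in F$ had $d(y,c_i)<R_s/512$. By (1),

$$
B(x_i,r_i/128)\subseteq B(c_i,3r_i/128)\subseteq B(y,R_s/256).
$$

This gives $\mu_i\le w$, a contradiction. So hypothesis 2 holds for $i>s$ as well. Lemma 4 and (6) yield

$$
(1-\eta)(m+1)R^2\le\Bigl(1+\frac kt+2\eta\Bigr)\bigl(\beta^2\rho_z(O)+zR^2\bigr).
$$

We have $m+1\ge(1+k/t+\epsilon)z$ and

$$
(1-\eta)(1+k/t+\epsilon)-(1+k/t+2\eta)\ge\epsilon-5\eta=\epsilon/2.
$$

It follows that $zR^2\le6\beta^2\rho_z(O)/\epsilon$. By (6),

$$
\Psi\le7\beta^2\rho_z(O)/\epsilon. \tag{7}
$$

**Bounding the cost.** For each scale $r\le R_{t+1}$, let $F_r$ be the set of points certified at scale $r$ in round $t+1$. Now let $a(y)$ be the largest such $r$ with $y\in F_r$, or $0$ if there is none. Take $I=\{1,\dots,t\}$. Then $a\le R$, and hypotheses 2 and 3 hold by certification. Lemma 4 gives $\sum_y a(y)^2\le3\Psi$.

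At most $m$ points are at distance $16R_{t+1}$ or more from $S_t$, since $16R_{t+1}$ either is an inactive scale or exceeds $\Delta$. Discard them. Every other point is at distance $0$ from $S_t$, or at a distance in $[r,16r)$ for some scale $r\le R_{t+1}$. By Lemma 3 and a geometric sum,

$$
\rho_m(S_t)\le256\sum_{r\le R_{t+1}}r^2|U_{t+1}(r)|
\le\frac{256}{1-\eta}\sum_{r\le R_{t+1}}r^2|F_r|
\le300\sum_y a(y)^2\le900\,\Psi .
$$

Apply (7) and take the infimum over $O$. ∎

## 5 Seeding with exactly $z$ outliers

**Theorem 5.** *For every fixed $0<\epsilon\le1$, there are a constant $b$ and an expected polynomial-time algorithm with the following guarantee. Given $X$ and $z$, it always outputs a seeding such that*

$$
\rho_z(S_t)\le O(\epsilon^{-4})\cdot\mathrm{OPT}(k,z)\qquad\text{for all }k\ge1\text{ and }t\ge(e+\epsilon)k+b .
$$

Randomized online bidding gives several nested families of solutions whose *average* size is about $ek$. We merge them into one family of nearly that size, without losing a single inlier.

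Let $q$ be a power of two with $8/\epsilon\le q<16/\epsilon$. Put $\kappa_j=e^{j/q}$ and $j^*=\lceil q\ln n\rceil$. A *chain* is a sequence $A_0\subseteq\dots\subseteq A_{j^*}$ of nonempty subsets of $X$.

**Lemma 6.** *There is a constant $b'$, depending only on $q$, with the following property. Given chains $(A_j)$ and $(A'_j)$ with $|A_j|+|A'_j|\le3q\kappa_j$ for all $j$, one can compute in expected polynomial time a chain $(E_j)$ such that, for all $j$, we have $E_j\subseteq A_j\cup A'_j$ and*

$$
|E_j|\le\frac{|A_j|+|A'_j|}2+\frac{\kappa_j}{q^2}+b',
\qquad
\rho_z(E_j)\le5\rho_z(A_j)+5\rho_z(A'_j).
$$

*Proof.* **Construction.** Let $Y_j$ be the disjoint union of $A_j$ and $A'_j$. List $Y_{j^*}$ so that each $Y_j$ is a prefix. The *parent* of an element is a nearest earlier element.

Put $D=(8q+4)q^2$, and mark each element independently with probability $1/D$. An element receives an independent uniform sign $\sigma_y\in\{\pm1\}$ if it is first, is marked, or has at least $D$ earlier siblings. Every other element receives the sign opposite to its parent's.

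Let $I_j$ and $I'_j$ be sets of $n-z$ inliers attaining $\rho_z(A_j)$ and $\rho_z(A'_j)$. Assign each point of $I_j\setminus I'_j$ to a nearest center in $A_j$, and each point of $I'_j\setminus I_j$ to a nearest center in $A'_j$. Let the weight $W_j(y)$ be the number of points assigned to $y\in Y_j$.

Let $j_0$ be a constant fixed below. For $j\le j_0$, put $P_j=Y_j$. For $j>j_0$, let $P_j$ consist of the $\lceil\kappa_j/D\rceil$ elements of $Y_j$ with the largest $W_j$, or all of $Y_j$ if it is smaller.

Define $E_j$ to contain $P_0\cup\dots\cup P_j$, together with every element of $Y_j$ that is positive, is marked, or has more than $D$ children in $Y_j$. These sets form a chain. By construction,

$$
\text{for each }y\in Y_j\text{ other than the first, }E_j\text{ contains }y\text{ or its parent.} \tag{8}
$$

For $j\le j_0$ we have $E_j=Y_j$, and the conclusions hold with $b'=3q\kappa_{j_0}$. Now consider $j>j_0$.

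**Concentration.** Form the forest that joins each element having fewer than $D$ earlier siblings to its parent. Its degrees are at most $D+1$. Given the marks, two signs are independent and uniform unless the forest contains a path between the two elements in which no edge has a marked child. So elements at forest distance $i$ satisfy $|\mathbb E[\sigma_y\sigma_{y'}]|\le(1-1/D)^i$, and elements in different trees are uncorrelated. For any fixed $u:Y_j\to[0,1]$ and any integer $h\ge0$, it follows that

$$
\mathbb E\Bigl[\Bigl(\sum_{y\in Y_j}u(y)\sigma_y\Bigr)^2\Bigr]\le|Y_j|(D+2)^h+|Y_j|^2(1-1/D)^h .
$$

Take $h=\lfloor\ln\kappa_j/(2\ln(D+2))\rfloor$. The right side is then $O_q(\kappa_j^{2-\theta})$ for some $\theta=\theta(q)\in(0,1/2]$. By Chebyshev's inequality,

$$
\Bigl|\sum_{y\in Y_j}u(y)\sigma_y\Bigr|\le\kappa_j/D \tag{9}
$$

fails with probability $O_q(\kappa_j^{-\theta})$.

Let $W^*$ be the smallest weight in $P_j$. We impose three requirements at level $j$:

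- (9) holds for $u\equiv1$.
- If $W^*>0$, then (9) holds for the function equal to $W_j/W^*$ outside $P_j$ and to $0$ on $P_j$.
- At most $(|Y_j|+\kappa_j)/D$ elements of $Y_j$ are marked.

The last requirement fails with probability $O_q(1/\kappa_j)$. Since $\kappa_j$ grows geometrically, we can choose $j_0=j_0(q)$ so that $\kappa_{j_0}\ge D$ and, with probability at least $1/2$, the requirements hold for all $j>j_0$. They can be checked in polynomial time, so we resample until they hold.

**Size.** In $Y_j$, at most $|Y_j|/2+\kappa_j/D$ elements are positive, at most $(3q+1)\kappa_j/D$ are marked, and at most $3q\kappa_j/D$ have more than $D$ children. Since $\sum_{i\le j}\kappa_i\le(q+1)\kappa_j$, the sets $P_i$ contribute at most $b'+2(q+1)\kappa_j/D$ elements. The total is at most $|Y_j|/2+(8q+4)\kappa_j/D+b'$, as required.

**Cost.** Let $x\in I_j\cap I'_j$. Let $y$ and $y'$ be its nearest centers in the two solutions, with $y'$ later in the list. The parent of $y'$ is within $d(y,y')$ of $y'$. By (8),

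$$
d(x,E_j)^2\le\bigl(2d(x,y')+d(x,y)\bigr)^2\le5d(x,y)^2+5d(x,y')^2 .
$$

A point of the symmetric difference $I_j\triangle I'_j$ can be served at its old cost if its assigned center lies in $E_j$. This applies to at least half of these points. That is clear if $P_j=Y_j$ or $W^*=0$. Otherwise, by the second requirement,

$$
2W_j(E_j)-W_j(Y_j)\ \ge\ W_j(P_j)+\sum_{y\in Y_j\setminus P_j}\sigma_yW_j(y)\ \ge\ W^*\frac{\kappa_j}D-W^*\frac{\kappa_j}D\ =\ 0 .
$$

We have therefore served at least $|I_j\cap I'_j|+\frac12|I_j\triangle I'_j|=n-z$ points, at total cost at most $5\rho_z(A_j)+5\rho_z(A'_j)$. ∎

*Proof of Theorem 5.* We use the following known result. For a finite metric with a given set of candidate centers, $k$-means with outliers has a polynomial-time constant-factor approximation that uses at most $k$ centers and discards at most $z$ points ([KLS18]; see [Jia26, Theorem 1.1] for a deterministic algorithm). Restricting the centers to $X$ loses a factor of at most $4$. So for $0\le i<j^*+q$ we can compute $C_i\subseteq X$ with

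$$
1\le|C_i|\le\lfloor\kappa_i\rfloor,\qquad \rho_z(C_i)\le\alpha_0\,\mathrm{OPT}(\lfloor\kappa_i\rfloor,z),
$$

where $\alpha_0$ is an absolute constant.

For each residue $a$ modulo $q$, define a chain by

$$
A^a_j=\bigcup\{C_i:\ i\equiv a \pmod q,\ \ i<j+q\}.
$$

The set $A^a_j$ contains some $C_i$ with $i\ge j$, so $\rho_z(A^a_j)\le\alpha_0\,\mathrm{OPT}(\lfloor\kappa_j\rfloor,z)$. Moreover,

$$
\sum_a|A^a_j|\le\frac{\kappa_{j+q}}{e^{1/q}-1}\le eq\,\kappa_j .
$$

Merge the $q$ chains along a complete binary tree using Lemma 6. Each intermediate chain is contained in the union of the original chains below it, so the size hypothesis always holds. The final chain satisfies

$$
|E_j|\le(e+1/q)\kappa_j+b'\log_2q,
\qquad
\rho_z(E_j)\le10^{\log_2q}\,\alpha_0\,\mathrm{OPT}(\lfloor\kappa_j\rfloor,z).
$$

Output $E_0$, then $E_1\setminus E_0$, and so on, followed by the rest of $X$.

For $k>n$ there is nothing to prove. For $k\le n$, take the least $j$ with $\kappa_j\ge k$. Then $\kappa_j\le e^{1/q}k$. The theorem follows from $(e+1/q)e^{1/q}\le e+7/q\le e+\epsilon$ and $10^{\log_2q}\le q^4$. ∎

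## 6 Lower bounds

**Theorem 7.** *The following statements hold on the real line, with arbitrary real numbers allowed as centers.*

*(a) Let $k\ge1$, let $z\ge2$ be even, and let $m<3z/2-1$. For every $\alpha\ge1$, there is an instance on which no seeding satisfies $\rho_m(S_t)\le\alpha\,\mathrm{OPT}(t,z)$ for both $t=k$ and $t=k+1$.*

*(b) Let $1\le\gamma<e$ and $b\ge0$. There are integers $n,z$ and a finite set $\mathcal K$ with the following property. For every $\alpha\ge1$, there is an $n$-point instance on which no seeding satisfies $\rho_z(S_{\lfloor\gamma k+b\rfloor})\le\alpha\,\mathrm{OPT}(k,z)$ for all $k\in\mathcal K$.*

*Proof.* Both parts use one construction. Take positive integers $k_1<\dots<k_g$, a common multiple $M$ of them, and an integer $k_0\ge0$. Put $\delta_g=1$ and $\delta_{j-1}=3\sqrt{\alpha M^3}\,\delta_j$ for $j=g,\dots,1$.

For $1\le j\le g$, *group $j$* consists of $k_j$ clusters, each an arithmetic progression of $M/k_j$ points with gap $\delta_j$. There are also $k_0$ *anchors*, each a cluster of $gM$ coincident points. Place all clusters at mutual distance at least $\delta_0$, and set $z=(g-1)M$.

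Serving the anchors and group $j$ shows that $\mathrm{OPT}(k_0+k_j,z)\le M^3\delta_j^2$. Call a solution *$j$-good* if its cost is at most $\alpha M^3\delta_j^2$. Such a solution serves each retained point within distance $\delta_{j-1}/3$.

A center is within $\delta_0/3$ of at most one cluster, and we say that it *belongs* to that cluster. In a $j$-good solution, a center serves only the cluster it belongs to. If that cluster is in group $i$, the center serves

$$
\text{at most one point if }i<j,\qquad\text{at most }M/k_i\text{ points if }i\ge j. \tag{10}
$$

(a) Take $g=2$, $k_1=1$, $k_2=2$, $M=z$ and $k_0=k-1$. A solution that discards $m$ points retains part of every anchor, and more than $z/2+1$ points of the groups. If $S_k$ is $1$-good, then $k-1$ of its centers belong to the anchors, and by (10) the remaining one belongs to group $1$. If $S_{k+1}$ were also $2$-good, it would serve at most $1+z/2$ points of the groups, again by (10). This is a contradiction.

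(b) Choose integers $K,T$ with $\gamma(K+1)+b\le T<eK$. Take $k_0=1$, $k_j=Kj$ and $\mathcal K=\{1+Kj:1\le j\le g\}$. A seeding with the stated guarantee has $S_{Tj}$ $j$-good for every $j$, and each of these solutions retains at least $M$ points of the groups.

Define $f(u,j)=1/(Ki)$ if $u\le Tj$ and $c_u$ belongs to a group $i\ge j$. Define $f(u,j)=0$ otherwise. By (10),

$$
\sum_u f(u,j)\ge1-Tg/M\qquad(1\le j\le g). \tag{11}
$$

Fix $u$ and put $h=\lceil u/T\rceil$. The function $f(u,\cdot)$ vanishes unless $c_u$ belongs to a group $i\ge h$. In that case, since $(\ln x)/x\le1/e$,

$$
\sum_j\frac{f(u,j)}j=\frac1{Ki}\sum_{j=h}^i\frac1j
\le\frac1{Ki}\Bigl(\frac1h+\ln\frac ih\Bigr)
\le\frac1K\Bigl(\frac1{h^2}+\frac1{eh}\Bigr).
$$

Each $h\le g$ arises from $T$ values of $u$. Divide (11) by $j$ and sum over $j$. With $H_g=\sum_{j\le g}1/j$, we obtain

$$
\Bigl(1-\frac{Tg}M\Bigr)H_g\le\frac TK\Bigl(2+\frac{H_g}e\Bigr).
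$$

Since $T<eK$, this is false once $g$, and then $M$, are large enough. None of these choices depends on $\alpha$. ∎

Randomization does not avoid these bounds. Only $g$ values of $k$ are involved, and $g$ does not depend on $\alpha$. If each guarantee held with probability greater than $1-1/g$, some outcome would satisfy all of them. Markov's inequality reduces guarantees in expectation to this case.

In particular, the first statement of [DP23, Theorem 1] does not hold as stated. The second fails for $c<e-1$ when the success probability is close enough to $1$.

Finally, we show why Algorithm 1 has to examine points that it does not select. Call an algorithm *passive* if it picks each center from $X$ irrevocably, seeing only the distances from the points to its earlier centers. It may know $k$, $z$ and $\mathrm{OPT}(k,z)$. The sampling procedures of [AV07], [BVX19] and [DP23] are passive. The instance below adapts the simplex example of [AV07].

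**Proposition 8.** *Let $z\ge2k$. For every passive algorithm, there is a Euclidean instance with $\mathrm{OPT}(k,z)=0$ on which $\Omega(z\log k)$ points are at positive distance from $S_k$, with probability $1-o(1)$ as $k\to\infty$.*

*Proof.* Take a regular simplex with $k+z$ vertices. Put $z$ points on each of $k$ *large* vertices, and one point on each remaining vertex. Label the points uniformly at random. Given the algorithm's history, the points on unchosen vertices are exchangeable.

Call a round *wasted* unless it chooses a new large vertex. Suppose that at most $\sqrt k$ rounds were wasted before round $t\le k$. Then at most $k-t+1+\sqrt k$ large vertices are unchosen, and between $z/2$ and $z$ single points are unchosen. So round $t$ is wasted with conditional probability at least

$$
\frac1{2(k-t+2+\sqrt k)}.
$$

These bounds sum to $(\frac14-o(1))\ln k$. By coupling with independent trials and a Chernoff bound, at least $\frac18\ln k$ rounds are wasted with probability $1-o(1)$. The same then holds for some fixed labeling. After $k$ rounds, the number of unchosen large vertices equals the number of wasted rounds, and each of them holds $z$ points. ∎

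## 7 Concluding remarks and open questions

A single seeding, computed in near-linear time per center, gives a constant-factor approximation for every $k$ while discarding $(2+\epsilon)z$ points. If only $z$ points may be discarded, the optimal blow-up in the number of centers is $e$.

Our guarantees are theoretical. The constant in Theorem 1 is very large, we have not tried to optimize it, and we have run no experiments. Three questions remain open.

1. Is the optimal outlier constant for exactly $k$ centers equal to $3/2$?
2. What is the optimal number of discarded points with $\gamma k$ centers, for $1<\gamma<e$?
3. Can the dependence of the running time on $\Delta$ be removed?
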